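\documentclass[11pt,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\bR}{\bar{\mathcal R}}
\newcommand{\cV}{\mathcal V}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\algrule}{\par\vspace{0.08in}\hrule\vspace{0.08in}}

\title{Calibrated Boundary Tracking for Stochastic Continuum-armed Bandit with Constraints: The Exact Price of Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much reward must be given up to keep the cumulative violation $\sum_{t\le T}g^+(x_t)$ small in stochastic continuum-armed bandit with constraints (SCBwC). Existing algorithms bound both regret and violation by $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the information gain. We consider any smooth instance whose optimum is nondegenerate and makes the constraint active, with Lagrange multiplier $\lambda$ and Gaussian cost noise of variance $\sigma^2$. No safe point is given. If the expected violation must be at most $v$ near the instance, with $\log T\ll v\ll\sqrt T$, then the optimal regret is
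\[(2+o(1))\,\lambda\sigma\sqrt{T\log(T/v^2)}.\]
With high probability one can even violate the constraint in only finitely many rounds of an infinite run, and the optimal regret is then $(2+o(1))\lambda\sigma\sqrt{2T\log\log T}$. Neither formula involves the kernel or the dimension. One framework, Calibrated Boundary Tracking (CBT), attains both. Under stochastic delays with arbitrary tails, the only change is that $\sigma$ becomes $\sigma/\sqrt\rho$, where $\rho$ is the probability that a cost is ever revealed.
\end{abstract}

\section{Introduction}
Choosing a dose, tuning a controller and setting a transmission rate are all problems of maximizing an unknown reward $f(x)$ subject to an unknown constraint $g(x)\le0$, using noisy evaluations. In such problems the constraint usually binds: the best dose is the largest tolerable one. The learner therefore spends most of its time next to a boundary whose position it can only estimate.

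Earlier work treats the constraint in three ways. Safe Bayesian optimization avoids violation altogether, but starts from a known safe set and competes with a reachable or tightened optimum \cite{Sui15,Amani20}. Primal-dual methods control the soft violation $\sum_tg(x_t)$, in which safe rounds cancel unsafe ones \cite{ZhouJi22}. Guo, Zhu and Liu \cite{GZL22} point out that zero soft violation permits half of all rounds to be unsafe, and adopt the cumulative violation $\sum_tg^+(x_t)$ instead. Their RPOL algorithm and the CONFIG algorithm \cite{Xu23} need no safe set, and bound both regret and cumulative violation by $O(\gamma_T\sqrt T)$.

A bound of that size still permits a small violation in every round. In this paper we fix an instance, such as the one used in the experiments of \cite{GZL22}, and ask: \emph{what exactly does it cost in regret to push the violation below $\sqrt T$, or to make the violations stop?} We answer both questions, including the leading constant.

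\subsection{Main Contribution}
{\bf Algorithm Design}~ CBT separates two tasks. A vanishing fraction of rounds probe the boundary from the feasible side, to learn its shape and its best point. The other rounds estimate a single number, the position of the boundary, and stay a calibrated number of standard errors inside it. The dimension affects only the first task, whose cost is of lower order.

\medskip\noindent{\bf Theoretical Results}~ Theorem \ref{thm:main} analyzes CBT for a general schedule of risk levels. Together with two lower bounds, it gives the following results for regular instances (Assumption \ref{as:reg}); see also Table \ref{tab}.
\begin{itemize}
\item Under a violation budget $v$, the optimal regret is $(2+o(1))\lambda\sigma\sqrt{T\log(T/v^2)}$ (Theorems \ref{thm:budget} and \ref{thm:budget-lb}). In particular, violation $O(\log T)$ is attained with regret $(2+o(1))\lambda\sigma\sqrt{T\log T}$.
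\item Finitely many violations are attained with regret $(2+o(1))\lambda\sigma\sqrt{2T\log\log T}$. Along a line of instances, no policy improves this constant outside a null set (Theorems \ref{thm:finite} and \ref{thm:finite-lb}).
\item Under delayed feedback, both formulas are multiplied by exactly $\rho^{-1/2}$ (Theorem \ref{thm:delay}).
\end{itemize}
These results are asymptotic in $T$. The lower-order terms depend on the instance, whereas the bounds of \cite{GZL22,Xu23} hold uniformly and also cover degenerate instances.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Regret & Hard Violation & Instances\\ \hline
\cite{ZhouJi22} & $O(\gamma_T\sqrt T)$ & N/A & Slater\\ \hline
\cite{GZL22,Xu23} & $O(\gamma_T\sqrt T)$ & $O(\gamma_T\sqrt T)$ & all feasible\\ \hline
Theorems \ref{thm:budget}, \ref{thm:budget-lb} & $(2+o(1))\lambda\sigma\sqrt{T\log(T/v^2)}$ & $v$, for $\log T\ll v\ll\sqrt T$ & regular\\ \hline
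Theorems \ref{thm:finite}, \ref{thm:finite-lb} & $(2+o(1))\lambda\sigma\sqrt{2T\log\log T}$ & finitely many rounds & regular\\ \hline
\end{tabular}
\caption{Guarantees for SCBwC without an initial safe set. The last two rows have matching lower bounds.}\label{tab}
\end{table}

\subsection{Related Work}
{\bf Kernelized Bandits with and without Constraints}~ Besides the constrained methods above, the unconstrained problem has worst-case regret $\tilde O(\sqrt{\gamma_TT})$ \cite{Li22}, with nearly matching lower bounds \cite{Scarlett17,Ma26}. Instance-dependent orders of growth are studied in \cite{Shekhar22}. For the squared exponential (SE) and Mat\'ern kernels, $\gamma_T/\log T\to\infty$, so our regret bounds are $o(\sqrt{\gamma_TT})$. Delayed feedback is treated in \cite{Verma22,Vakili23} without constraints and in \cite{GZL22} with them.

\medskip\noindent{\bf Lower Bounds for Hard Violation}~ The closest result is due to Gangrade, Chen and Saligrama \cite{Gangrade24}. They exhibit well-separated safe linear bandits on which regret or violation must be $\Omega(\sqrt T)$, because the boundary cannot be located exactly. Theorem \ref{thm:budget-lb} turns this obstruction into an exact tradeoff that holds at every regular instance. Hard violation in online learning with noisy constraint values is studied in \cite{Aggarwal26}.

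\medskip\noindent{\bf Sequential Design and Testing}~ Our ingredients are classical. Dosing at a one-sided confidence limit appears in \cite{EZ73}, efficient sequential root estimation in \cite{LR79}, finite-difference ascent in \cite{KW52}, and safe steps based on a slope bound in \cite{Sui15}. The iterated logarithm in confidence sequences and one-sided tests goes back to \cite{DR67,Farrell64}. Our lower bounds use change of measure as in \cite{LR85} and the exactness of the rectified penalty \cite{HM79}. What we add is that a nonconvex problem in $d$ dimensions has the same leading constant as the one-dimensional problem with a known slope.

\section{Problem Formulation}
Let $\cX\subset\mathbb R^d$ be compact and convex with nonempty interior. In round $t$ the learner picks $x_t\in\cX$ and sees
\[r_t=f(x_t)+\eta_t,\qquad c_t=g(x_t)+\varepsilon_t.\]

\begin{assumption}\label{as:smooth}
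The functions $f,g$ are $C^3$, and their derivatives of orders $0,\dots,3$ have norm at most a known $M$.
\end{assumption}
This contains the model of \cite{GZL22}. A function of RKHS norm at most $B$ for the SE kernel with length scale $u$ satisfies it with $M=\sqrt{15}B\max(1,u^{-3})$. Mat\'ern kernels with $\nu>3$ are also covered.

\begin{assumption}\label{as:noise}
The sequences $(\eta_t)$ and $(\varepsilon_t)$ are independent of each other. Each is i.i.d., centered and sub-Gaussian, with known parameters $\sigma_f$ and $\sigma>0$ respectively.
\end{assumption}

\begin{assumption}[Regular instance]\label{as:reg}
The problem $\max\{f(x):x\in\cX,\ g(x)\le0\}$ has a unique solution $x^*$, which is interior to $\cX$. Moreover $g(x^*)=0$, $\nabla f(x^*)=\lambda\nabla g(x^*)\ne0$ with $\lambda>0$, and $\nabla^2(f-\lambda g)(x^*)$ is negative definite on $\nabla g(x^*)^\perp$.
\end{assumption}
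These are the usual second-order conditions at an active constraint. The feasible set may be disconnected and there may be other local optima. The learner knows neither $\lambda$ nor any gap, curvature or feasible point.

\medskip\noindent{\bf Regret and cumulative constraint violation}~ We write
\[\cR(T)=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big),\qquad \bR(T)=\sum_{t=1}^T\big|f(x^*)-f(x_t)\big|,\qquad \cV(T)=\sum_{t=1}^Tg^+(x_t).\]
Our upper bounds hold for $\bR$, and our lower bounds hold for the smaller quantity $\cR$. A \emph{block} is a run of rounds that the algorithm assigns to one point. The map $\Pi_A$ is Euclidean projection onto $A$.

\section{Calibrated Boundary Tracking Framework}\label{sec:cbt}
The framework takes two inputs. The first is a \emph{chart}, which Section \ref{sec:budget} learns from data. A chart consists of:
\begin{itemize}
\item coordinates $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$, obtained by a rational translation and a signed permutation;
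\item rationals $\alpha,\beta>0$ such that $Q=\{|y|\le2\alpha,\ |z|\le2\beta\}$ is contained in $\cX$;
\item a rational $a>0$ and a rational $(d-1)\times(d-1)$ matrix $H$.
\end{itemize}
There are countably many charts. When $d=1$, everything involving $y$ is omitted. In a suitable chart the boundary of the feasible set is a graph $z=\zeta(y)$, and the reward along it is $F(y)=f(y,\zeta(y))$.

The second input is a \emph{risk schedule} $(\ell_j)_{j\ge1}$. We require $1\le\ell_j\le j$, with $\ell_j$ nondecreasing and $\ell_j/j$ nonincreasing. Let $m_j$ be the smallest power of two that is at least $\ell_j$, and put
\[t_j=2^j,\qquad h_j=\alpha t_j^{-1/5},\qquad n_j=\lceil t_j^{9/10}\ell_j^{1/4}\rceil.\]

\algrule\noindent{\bf Subroutine Probe$(y,j)$}\algrule
\noindent{\bf Initialization:} $q=\lceil\log_4n_j\rceil$, $w=\beta n_j^{-1/8}$, $z_0=-\beta$.
\begin{itemize}
\item {\bf Approach:} for $i=0,\dots,q$, play $(y,z_i)$ for $4^i$ rounds, with averages $\bar r_i,\bar c_i$, and set
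\[z_{i+1}=\min\{\beta,\ z_i+(-\bar c_i-j2^{-i})^+/a\}.\]
\item {\bf Slopes:} play $(y,z_q-w)$ for $\lceil\sqrt{n_j}\rceil$ rounds, with averages $\bar r',\bar c'$, and set
\[\hat a=\Pi_{[a/2,a]}\big((\bar c_q-\bar c')/w\big),\qquad \hat b=\Pi_{[-M,M]}\big((\bar r_q-\bar r')/w\big).\]
\item {\bf Output:} $\hat a$, \ $\hat\zeta=\Pi_{[-\beta,\beta]}(z_q-\bar c_q/\hat a)$, \ and $\hat F=\bar r_q+\hat b(\hat\zeta-z_q)$.
\end{itemize}
\algrule\noindent{\bf CBT Framework for SCBwC}\algrule
\noindent{\bf Initialization:} a chart, a risk schedule, and $y_1=0$. For stages $j=1,2,\dots$:
\begin{itemize}
\item {\bf Probing:} run Probe$(\cdot,j)$ at $y_j$ and at $y_j\pm h_j\mathbf e_k$ for $k=1,\dots,d-1$. Let $\hat a_j,\hat\zeta_j$ be the outputs at $y_j$. Let $G_j^\zeta,G_j^F$ be the vectors of central difference quotients of the outputs $\hat\zeta,\hat F$.
\item {\bf Tracking:} play $t_j$ rounds in $m_j$ equal blocks. Before each block, let $S$ be the set of past tracking rounds from stages $i\ge j/2$, and let $N=|S|$. Round $s\in S$ belongs to stage $i(s)$ and played $(y_{i(s)},z^{(s)})$. Compute
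\begin{gather*}
\bar Z=\frac1N\sum_{s\in S}\Big(z^{(s)}-\frac{c_s}{\hat a_{i(s)}}+G_j^\zeta\cdot(y_j-y_{i(s)})\Big),\\
\hat\sigma^2=\frac{\sigma^2}{N^2}\sum_{s\in S}\hat a_{i(s)}^{-2},\qquad D^2=\frac1N\sum_{s\in S}|y_j-y_{i(s)}|^2,
\end{gather*}
and
\begin{equation}\label{eq:rule}
\tilde z=\bar Z-\hat\sigma\sqrt{2\ell_j}-\big(\hat\sigma\ell_j^{1/3}+\sqrt{\ell_j}\,D^2\big).
\end{equation}
The block plays $(y_j,z)$, where $z$ is the projection of $\tilde z$ onto $[\hat\zeta_j-\beta t_j^{-2/5},\hat\zeta_j+\beta t_j^{-2/5}]$. If $S=\emptyset$, take $z=\hat\zeta_j$.
\item {\bf Update:} $y_{j+1}=\Pi_{\{|y|\le\alpha\}}(y_j+HG_j^F)$.
\end{itemize}
\algrule

All played points lie in $Q$. The statistic $\bar Z$ estimates $\zeta(y_j)$ from almost all past rounds, and $\hat\sigma$ is its standard error. Stepping back by $\hat\sigma\sqrt{2\ell_j}$ leaves a violation probability of about $e^{-\ell_j}$, and costs about $\lambda\sigma\sqrt{2\ell_j/t}$ in round $t$.

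The difficulty is that the pooled rounds were played at different values of $y$. Our probing effort is $o(\sqrt{t\ell_j})$, and at that effort a worst-case allowance for the resulting error would exceed the main margin. The last term of \eqref{eq:rule} therefore charges for the observed displacement $D$, which is small on average.

\begin{condition}[Valid chart]\label{cond}
\emph{(i)} On $Q$ we have $a/2\le\partial_zg\le a$, and $g(y,-\beta)<0<g(y,\beta)$ for $|y|\le2\alpha$. Thus $g(y,\zeta(y))=0$ defines $\zeta$ and $F$.
\emph{(ii)} $\|I+H\nabla^2F(y)\|\le1/2$ for $|y|\le\alpha$.
\emph{(iii)} An optimal solution has the form $x^*=(y^*,\zeta(y^*))$ with $|y^*|\le\alpha$.
\end{condition}

In this section $C$ depends only on the chart, $M,d,\sigma$ and $\sigma_f$. Call a probe of stage $j$ \emph{accurate} if, in each of its blocks, both noise averages have absolute value at most $j/\sqrt m$, where $m$ is the block length.

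\begin{lemma}\label{lem:probe}
Let Assumption \ref{as:smooth} and Condition \ref{cond} hold. An accurate run of \emph{Probe}$(y,j)$ plays only feasible points, has regret at most $Cn_j|y-y^*|^2+Cj^2\sqrt{n_j}$, and satisfies
\[|\hat a-\partial_zg(y,\zeta(y))|\le Cj^2n_j^{-1/8},\qquad|\hat\zeta-\zeta(y)|+|\hat F-F(y)|\le C(1+W)/\sqrt{n_j}.\]
Here $W=\sqrt{n_j}(|\bar\eta_q|+|\bar\varepsilon_q|)$, where $\bar\eta_q,\bar\varepsilon_q$ are the noise averages of block $q$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:reg} and Condition \ref{cond} hold, and let $J=\lfloor\log_2(T+1)\rfloor$. For every risk schedule and all $T,j\ge1$, CBT satisfies
\begin{gather*}
\E\bR(T)\le2\lambda\sigma\sqrt{2T\ell_J}+C\sqrt T\,\ell_J^{1/3},\qquad \E\cV(T)\le C\sum_{i\le J}2^{i/2}e^{-\ell_i},\\
\Pb(\text{stage $j$ contains a violating round})\le C\ell_je^{-\ell_j}.
\end{gather*}
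\end{theorem}
The proofs are in Appendix \ref{app:main}. The next sections supply the chart and choose the schedule.

\section{CBT for SCBwC with a Violation Budget}\label{sec:budget}
We find a chart by sampling on finer and finer nets until the data certify one. Fix an enumeration of the charts and finite $2^{-i}$-nets $\mathcal N_i\subset\cX$. Let $\bar\sigma=\max(\sigma,\sigma_f)$.

\algrule\noindent{\bf Localize$(p)$}\algrule
\noindent For levels $i=1,2,\dots$:
\begin{itemize}
\item {\bf Sampling:} play each point of $\mathcal N_i$ for $\lceil8\bar\sigma^24^i\log(2^{i+2}|\mathcal N_i|/p)\rceil$ rounds. Round the reward and cost averages to the nearest multiples of $2^{-i}$.
\item {\bf Certification:} let $\mathcal C_i$ be the set of pairs that satisfy Assumption \ref{as:smooth} and are within $2^{-i}$ of these values on $\mathcal N_i$. If one of the first $i$ charts is valid for every pair in $\mathcal C_i$, return the first such chart.
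\end{itemize}
\algrule

Neighborhoods below are taken in the supremum norm, among pairs satisfying Assumption \ref{as:smooth}. Assumption \ref{as:noise} is in force throughout.

\begin{lemma}\label{lem:loc}
Every regular instance has a neighborhood $\mathcal U$ of regular instances, with multipliers bounded away from zero, and a level $i^*$ with the following property. For each instance in $\mathcal U$ and each $p\in(0,1)$, the event
\[\mathcal E=\{\text{\emph{Localize}$(p)$ returns a valid chart by level $i^*$}\}\]
has probability at least $1-p$. On $\mathcal E$, localization takes at most $C\log(2/p)$ rounds.
\end{lemma}
From now on $C$ may depend on $\mathcal U$. The algorithm does not.

\begin{theorem}\label{thm:budget}
Let $T\ge2$ and $0<v\le\sqrt T/e$. Run \emph{Localize}$(1/T)$ and then CBT with $\ell_j=\min\{j,\log(\sqrt T/v)\}$. For every instance in $\mathcal U$,
\[\E\bR(T)\le2\lambda\sigma\sqrt{T\log(T/v^2)}+C\sqrt T\log^{1/3}(T/v^2),\qquad \E\cV(T)\le C(v+\log T).\]
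\end{theorem}
Suppose $\log T\ll v\ll\sqrt T$. Running the algorithm with $v/\log(T/v^2)$ in place of $v$ gives $\E\cV(T)\le v$ throughout $\mathcal U$ for large $T$, with the same leading term in the regret.

For the converse we use the rectified penalty on which RPOL is built.

\begin{lemma}\label{lem:gap}
For a regular instance there is $K$ such that $\Delta(x):=f(x^*)-f(x)+Kg^+(x)\ge0$ on $\cX$. Moreover, for every $\epsilon\in(0,1)$ and every neighborhood $O$ of $x^*$, there is $\Delta_0>0$ such that
\[\Delta(x)\le\Delta_0\quad\Longrightarrow\quad x\in O\ \text{ and }\ \Delta(x)\ge-(1-\epsilon)\lambda g(x).\]
\end{lemma}

Let $\phi$ be a $C^3$ function with $0<\phi\le1$ on $\cX$ and $\phi(x^*)=1$. Put $g_\theta=g+\theta\phi$, and write $\Pb_\theta,\E_\theta$ for the instance $(f,g_\theta)$. For an SE or Mat\'ern kernel $k$, take $\phi=k(x^*,\cdot)$. If $\|g\|_k<B$, small perturbations then stay in the RKHS ball, so knowing the kernel does not help the learner.

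\begin{theorem}\label{thm:budget-lb}
Let $(f,g)$ be regular, $\varepsilon_t\sim\mathcal N(0,\sigma^2)$, $\theta_0>0$ and $1\le v=v_T=o(\sqrt T)$. Suppose a policy, which may depend on $T$, satisfies $\E_\theta\cV(T)\le v$ for all $\theta\in[0,\theta_0]$. Then
\[\E_0\cR(T)\ge(2-o(1))\,\lambda\sigma\sqrt{T\log(T/v^2)}.\]
\end{theorem}
The proofs are in Appendices \ref{app:upper} and \ref{app:budget-lb}.

\begin{remark}\label{rem:soft}
The soft and hard metrics separate at every regular instance. By Theorem \ref{thm:budget-lb}, regret $O(\sqrt T)$ forces hard violation $\Omega(\sqrt T)$ on nearby instances. In contrast, the algorithm of Theorem \ref{thm:budget} with $v=e^{-\ell}\sqrt T$, for a large enough constant $\ell$, has regret $O(\sqrt T)$ and $\E\sum_tg(x_t)<0$ for large $T$ (Appendix \ref{app:upper}).
\end{remark}

\section{CBT for SCBwC with Finitely Many Violations}
We now let the learner run forever and ask that its violations stop. Let $\Fin$ be the event that only finitely many rounds violate the constraint. Stage $j$ has only $O(\ell_j)$ tracking blocks, so a very slowly growing schedule is enough.

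\begin{theorem}\label{thm:finite}
Fix $p\in(0,1)$. Run \emph{Localize}$(p)$ and then CBT with
\[\ell_j=\min\{j,\ 1+\log j+3\log(1+\log j)\}.\]
On every regular instance, the event $\mathcal E$ of Lemma \ref{lem:loc} satisfies $\Pb(\mathcal E)\ge1-p$, $\Pb(\Fin\mid\mathcal E)=1$, and
\[\E[\bR(T)\mid\mathcal E]\le(2+o(1))\,\lambda\sigma\sqrt{2T\log\log T}.\]
\end{theorem}

A policy can favor one particular instance until the data contradict it. As with superefficient estimators, the converse therefore allows a null set of exceptions. Let $\lambda_\theta$ be the multiplier of $(f,g_\theta)$. This pair is regular for all small $|\theta|$ by Lemma \ref{lem:loc}, applied with a larger $M$ if necessary.

\begin{theorem}\label{thm:finite-lb}
Let $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ and fix any infinite-horizon policy. For Lebesgue-almost every $\theta$ such that $(f,g_\theta)$ is regular, and every $\omega<2$,
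\[\lim_{n\to\infty}\frac1n\sum_{T\in\{2^2,\dots,2^n\}}\Pb_\theta\Big(\Fin\ \text{ and }\ \cR(T)\le\omega\lambda_\theta\sigma\sqrt{2T\log\log T}\Big)=0.\]
\end{theorem}
For such $\theta$, every event $\mathcal E'\subset\Fin$ of positive probability therefore satisfies
\[\limsup_{T\to\infty}\frac{\E_\theta[\bR(T)\mid\mathcal E']}{\lambda_\theta\sigma\sqrt{2T\log\log T}}\ge2,\]
which matches Theorem \ref{thm:finite}. The proofs are in Appendices \ref{app:upper} and \ref{app:finite-lb}.

\section{CBT for SCBwC with Delayed Feedback}
Suppose $r_t$ and $c_t$ arrive, with their time stamps, after delays $d_t^f,d_t^g\in\{0,1,\dots,\infty\}$. The delay pairs are i.i.d.\ and independent of the noise. We assume only that $\Pb(d_t^f<\infty)>0$ and $\rho:=\Pb(d_t^g<\infty)>0$.

\medskip\noindent{\bf Stretched blocks}~ Continue each block of nominal length $n$ until $n$ of its own costs have arrived. Unless it is a tracking block, also wait for $n$ of its own rewards. Give the algorithm the first $n$ arrivals of each required kind, breaking ties by time stamp, and discard the rest. This needs no knowledge of the delay distribution.

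\begin{theorem}\label{thm:delay}
With stretched blocks, the following hold, where $C$ and $o(1)$ may depend on the delay distribution.
\begin{itemize}
\item[(a)] For $1\le v=o(\sqrt T)$, the algorithm of Theorem \ref{thm:budget} satisfies, uniformly on $\mathcal U$,
\[\E\bR(T)\le(2+o(1))\lambda\sigma\sqrt{T\log(T/v^2)/\rho},\qquad\E\cV(T)\le C(v+\log T).\]
\item[(b)] Theorems \ref{thm:budget-lb}, \ref{thm:finite} and \ref{thm:finite-lb} hold with $\sigma/\sqrt\rho$ in place of $\sigma$ in their regret bounds.
\end{itemize}
\end{theorem}
The bound in \cite{GZL22} scales as $1/\rho_m$, where $\rho_m$ is the smaller of the probabilities that a reward and that a cost arrives within $m$ rounds. Theorem \ref{thm:delay} shows that only costs that never arrive affect the leading term, and that they enter through a square root. The proof is in Appendix \ref{app:delay}.

\section{An Example}
The stationary experiment of \cite{GZL22} uses $f(x)=-\sin x(1)-x(2)$ and $g(x)=\sin x(1)\sin x(2)+0.95$ on $[0,6]^2$. Feasibility forces $x(2)\ge\arcsin0.95$, so the unique optimum is $x^*=(3\pi/2,\arcsin0.95)$. There $\nabla f=(0,-1)$ and $\nabla g=(0,-\sqrt{0.0975})$, so $\lambda=0.0975^{-1/2}$. The tangential second derivative of $f-\lambda g$ is $-1-0.95\lambda<0$. Hence the instance is regular.

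With noise variance $0.05$, the optimal regret is asymptotically $1.43\sqrt{T\log T}$ for polylogarithmic violation and $2.03\sqrt{T\log\log T}$ for finitely many violations, with constants rounded. These numbers come from the theorems. We have not run simulations.

\section{Conclusion}
On regular instances of SCBwC, the price of small cumulative violation is governed by one number, the multiplier times the noise level. We found this price exactly for violation budgets, for finitely many violations, and under delays. Our localization step is not computationally efficient, and its cost can be exponential in $d$. Degenerate optima, several active constraints, and the exact constant when $v$ is of order $\sqrt T$ are not treated here.

\begin{thebibliography}{99}\small
\bibitem{Aggarwal26} V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
\bibitem{Amani20} S. Amani, M. Alizadeh, and C. Thrampoulidis. Regret bounds for safe Gaussian process bandit optimization. arXiv:2005.01936, 2020.
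\bibitem{DR67} D. A. Darling and H. Robbins. Confidence sequences for mean, variance, and median. \emph{PNAS}, 1967.
\bibitem{EZ73} B. H. Eichhorn and S. Zacks. Sequential search of an optimal dosage, I. \emph{JASA}, 1973.
\bibitem{Farrell64} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 1964.
\bibitem{Gangrade24} A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. \emph{COLT}, 2024.
\bibitem{GZL22} H. Guo, Q. Zhu, and X. Liu. Rectified pessimistic-optimistic learning for stochastic continuum-armed bandit with constraints. arXiv:2211.14720, 2022.
\bibitem{HM79} S.-P. Han and O. L. Mangasarian. Exact penalty functions in nonlinear programming. \emph{Math. Program.}, 1979.
\bibitem{KW52} J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. \emph{Ann. Math. Statist.}, 1952.
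\bibitem{LR79} T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. \emph{Ann. Statist.}, 1979.
\bibitem{LR85} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 1985.
\bibitem{Li22} Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. \emph{AISTATS}, 2022.
\bibitem{Ma26} C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
\bibitem{Scarlett17} J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.
\bibitem{Shekhar22} S. Shekhar and T. Javidi. Instance-dependent regret analysis of kernelized bandits. arXiv:2203.06297, 2022.
\bibitem{Sui15} Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. \emph{ICML}, 2015.
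\bibitem{Vakili23} S. Vakili, D. Ahmed, A. Bernacchia, and C. Pike-Burke. Delayed feedback in kernel bandits. arXiv:2302.00392, 2023.
\bibitem{Verma22} A. Verma, Z. Dai, and B. K. H. Low. Bayesian optimization under stochastic delayed feedback. \emph{ICML}, 2022.
\bibitem{Williams} D. Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem{Xu23} W. Xu, Y. Jiang, B. Svetozarevic, and C. N. Jones. Constrained efficient global optimization of expensive black-box functions. \emph{ICML}, 2023.
\bibitem{ZhouJi22} X. Zhou and B. Ji. On kernelized multi-armed bandits with constraints. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The positive constants $C$ (large) and $\kappa$ (small) may change from line to line. They do not depend on the schedule. Since $\partial_zg\ge a/2$, implicit differentiation bounds the first three derivatives of $\zeta$ and $F$ by $C$. The graph of $\zeta$ is feasible, so $y^*$ is an interior maximizer of $F$. Hence
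\begin{equation}\label{eq:quad}
\nabla F(y^*)=0,\qquad0\le F(y^*)-F(y)\le C|y-y^*|^2.
\end{equation}
With $a^*=\partial_zg(x^*)$, we have $\partial_zf(x^*)=\lambda a^*$.

\subsection{Proof of Lemma \ref{lem:probe}}
Write $n=n_j$ and $\delta_i=\zeta(y)-z_i$, so that $0<\delta_0\le2\beta$. If $\delta_i\ge0$, then $-g(y,z_i)\in[a\delta_i/2,a\delta_i]$. By accuracy, the step $(-\bar c_i-j2^{-i})^+/a$ lies between $\delta_i/2-2j2^{-i}/a$ and $\delta_i$. Therefore
\[0\le\delta_{i+1}\le\delta_i/2+2j2^{-i}/a.\]
So all played points are feasible. Since $q\le Cj$, we also get $\delta_i\le2^{-i}(2\beta+4ij/a)\le Cj^22^{-i}$. By \eqref{eq:quad}, the regret is at most
\[\sum_{i\le q}4^i\big(C|y-y^*|^2+M\delta_i\big)+2M\lceil\sqrt n\rceil\le Cn|y-y^*|^2+Cj^2\sqrt n.\]

Each difference quotient in the slope step differs from the corresponding derivative at $(y,\zeta(y))$ by at most $M(w+\delta_q)+2jn^{-1/4}/w\le Cj^2n^{-1/8}$. The projections do not increase errors, because their intervals contain the true values.

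By the mean value theorem, $g(y,z_q)=-\tilde a\delta_q$ and $F(y)=f(y,z_q)+\tilde b\delta_q$, where $|\tilde a-\hat a|+|\tilde b-\hat b|\le Cj^2n^{-1/8}$. Thus
\begin{align*}
z_q-\bar c_q/\hat a-\zeta(y)&=\delta_q(\tilde a/\hat a-1)-\bar\varepsilon_q/\hat a,\\
\hat F-F(y)&=\bar\eta_q+\hat b(\hat\zeta-\zeta(y))+(\hat b-\tilde b)\delta_q.
\end{align*}
The terms containing $\delta_q$ are at most $Cj^4n^{-5/8}\le Cn^{-1/2}$ in absolute value. This proves the lemma.

\subsection{Proving Theorem \ref{thm:main}}
All block lengths are deterministic, and stage $j$ has at most $Ct_j$ rounds. Since $\ell_j\le j$, any fixed number of initial stages can be absorbed into $C$. Fix a sufficiently large $j$, and write
\[\ell=\ell_j,\qquad k_0=\lceil j/4\rceil,\qquad A_k=\sqrt{t_k}\,\ell_k^{1/4}.\]
Then $n_kh_k^2\asymp A_k$, and $\ell_k\ge\ell/4$ for $k_0\le k\le j$.

\medskip\noindent{\bf The good event:} Let $\mathcal G$ be the event that all probes of stages $k_0,\dots,j$ are accurate. A union bound gives $\Pb(\mathcal G^c)\le Ce^{-\kappa j^2}\le Ce^{-j}/t_j$. So $\mathcal G^c$ contributes at most $Ce^{-j}\le Ce^{-\ell}$ to the expected regret, the expected violation and the violation probability of the whole stage.

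Let $W_k$ be the sum of the variables $W$ of Lemma \ref{lem:probe} over the probes of stage $k$, and let
\[U=1+\sum_{k=k_0}^j2^{-(j-k)/8}W_k.\]
Each $W_k$ has sub-Gaussian norm at most $C$. By the triangle inequality so does $U$, and therefore
\begin{equation}\label{eq:U}
\Pb(U^2>x)\le2e^{-\kappa x}\quad\text{for all real }x.
\end{equation}
On $\mathcal G$ we also have $W_k\le Ck$ and $U\le Cj$. All pathwise bounds below are on $\mathcal G$.

\medskip\noindent{\bf Motion along the boundary:} Central differences have bias at most $Ch_k^2\le C/\sqrt{A_k}$. So for $k_0\le k\le j$, Lemma \ref{lem:probe} gives
\[|G_k^F-\nabla F(y_k)|+|G_k^\zeta-\nabla\zeta(y_k)|\le\frac{C(1+W_k)}{\sqrt{A_k}}\le C2^{3(j-k)/8}\frac U{\sqrt{A_j}}.\]
By Condition \ref{cond}(ii) and \eqref{eq:quad},
\[|y_{k+1}-y^*|\le\tfrac12|y_k-y^*|+C|G_k^F-\nabla F(y_k)|.\]
Unroll this from $k_0$ to any $i\in[j/2,j]$. The initial term is at most $2\alpha2^{-(i-k_0)}\le C2^{-i/2}\le C/\sqrt{A_i}$. Hence
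\begin{equation}\label{eq:y}
|y_i-y^*|\le C2^{3(j-i)/8}U/\sqrt{A_j}\le Cj2^{-j/16}.
\end{equation}
Now fix a tracking block of stage $j$. We have $t_j/2\le N\le2t_j$, so stage $i$ makes up a fraction at most $2\cdot2^{-(j-i)}$ of $S$. Squaring \eqref{eq:y} and summing a geometric series gives
\begin{equation}\label{eq:D}
|y_j-y^*|+D+|G_j^\zeta-\nabla\zeta(y_j)|\le CU/\sqrt{A_j}.
\end{equation}

\medskip\noindent{\bf The pooled estimate:} For $i\in[j/2,j]$ and large $j$, Lemma \ref{lem:probe} gives
\begin{equation}\label{eq:clip}
|\hat\zeta_i-\zeta(y_i)|\le Ci\,t_i^{-9/20}\le\tfrac12\beta t_i^{-2/5}.
\end{equation}
So a round $s\in S$ of stage $i$ has $|z^{(s)}-\zeta(y_i)|\le Ct_i^{-2/5}$. The mean value theorem and the bound on $\hat a_i$ then give
\[\Big|z^{(s)}-\frac{c_s}{\hat a_i}-\zeta(y_i)+\frac{\varepsilon_s}{\hat a_i}\Big|\le Ct_i^{-2/5}\big(i^2t_i^{-9/80}+t_i^{-2/5}\big)\le Ct_i^{-1/2}.\]
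The average of these bounds over $S$ is at most $Ct_j^{-1/2}$.

Next, by Taylor's theorem, Cauchy--Schwarz and \eqref{eq:D},
\begin{align*}
\frac1N\sum_{s\in S}\big|\zeta(y_{i(s)})+G_j^\zeta\cdot(y_j-y_{i(s)})-\zeta(y_j)\big|
&\le|G_j^\zeta-\nabla\zeta(y_j)|D+CD^2\\
&\le\frac{CUD}{\sqrt{A_j}}\le\sqrt\ell D^2+\frac{CU^2}{A_j\sqrt\ell}.
\end{align*}
With $\xi=-N^{-1}\sum_{s\in S}\varepsilon_s/\hat a_{i(s)}$, we conclude that for a constant $C_1$,
\begin{equation}\label{eq:pool}
|\bar Z-\zeta(y_j)-\xi|\le\sqrt\ell D^2+C_1(1+U^2\ell^{-3/4})/\sqrt{t_j}.
\end{equation}
The probes never use tracking data. So, given all probe data, $\xi$ is $\hat\sigma$-sub-Gaussian. Since $\hat a_i\in[a/2,a]$, we always have $\kappa_1/\sqrt{t_j}\le\hat\sigma\le C/\sqrt{t_j}$ for a constant $\kappa_1>0$. Finally, by \eqref{eq:clip} the projection interval contains $\zeta(y_j)$, so the played height $z$ lies between $\tilde z$ and $\zeta(y_j)$.

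\medskip\noindent{\bf Violation bound:} By \eqref{eq:rule} and \eqref{eq:pool},
\begin{equation}\label{eq:over}
\tilde z-\zeta(y_j)\le(\xi-\hat\sigma\sqrt{2\ell})+Y/\sqrt{t_j},\qquad Y:=C_1(1+U^2\ell^{-3/4})-\kappa_1\ell^{1/3}.
\end{equation}
For $x\ge0$ we have $\Pb(\xi>\hat\sigma(\sqrt{2\ell}+x))\le e^{-\ell-x^2/2}$. By \eqref{eq:U}, and because $3/4+1/3>1$,
\[\Pb(Y>x)\le2\exp\big(-\kappa\ell^{3/4}(x+\kappa_1\ell^{1/3}-C_1)\big)\le Ce^{-\ell-\kappa x}.\]
Taking $x=0$ shows that the block violates the constraint with probability at most $Ce^{-\ell}$. Integrating over $x$, and using $g^+(y_j,z)\le a(z-\zeta(y_j))^+$, shows that each of its rounds has expected violation at most $Ce^{-\ell}/\sqrt{t_j}$.

The stage has $m_j\le2\ell$ tracking blocks and $t_j$ tracking rounds, and its probes are feasible on $\mathcal G$. Only stages $j\le J$ begin by time $T$. Both violation claims follow.

\medskip\noindent{\bf Regret bound:} By \eqref{eq:D}, $|y_j-y^*|^2\le Cj^2/A_j\le Ch_j^2$. So by Lemma \ref{lem:probe} the probes of stage $j$ cost at most $CA_j$. In total, the probes of stages up to $J$ have expected absolute regret at most
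\begin{equation}\label{eq:probecost}
C\sqrt T\,\ell_J^{1/4}.
\end{equation}
For a tracking round, \eqref{eq:quad}, \eqref{eq:y}, \eqref{eq:D}, \eqref{eq:clip} and Lemma \ref{lem:probe} give
\[|f(x^*)-f(y_j,z)|\le\frac{CU^2}{A_j}+(\lambda a^*+C2^{-\kappa j})\,|\tilde z-\zeta(y_j)|,\qquad\hat\sigma\le\frac\sigma{\sqrt N}\Big(\frac1{a^*}+C2^{-\kappa j}\Big).\]
By \eqref{eq:rule}, \eqref{eq:D} and \eqref{eq:pool},
\[|\tilde z-\zeta(y_j)|\le\hat\sigma\sqrt{2\ell}+|\xi|+C(\ell^{1/3}+U^2\ell^{1/4})/\sqrt{t_j}.\]
The expected absolute regret of the round is therefore at most $\lambda\sigma\sqrt{2\ell/N}+C\ell^{1/3}/\sqrt{t_j}$.

Suppose it is the $s$-th tracking round overall. Then $s\le2t_j$ and $s-N\le t_j/m_j+2\sqrt{t_j}$, so $s/N\le1+C/\ell$. The bound becomes
\begin{equation}\label{eq:round}
\big(\lambda\sigma\sqrt{2\ell_j}+C\ell_j^{1/3}\big)/\sqrt s.
\end{equation}
Sum this using $\ell_j\le\ell_J$ and $\sum_{s\le T}s^{-1/2}\le2\sqrt T$, and add \eqref{eq:probecost}. This completes the proof.

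\section{Proofs of Theorems \ref{thm:budget} and \ref{thm:finite}}\label{app:upper}
\subsection{Proof of Lemma \ref{lem:loc}}
Choose the signed permutation so that $a^*=\partial_zg(x^*)>0$, and choose a rational $a\in(a^*,2a^*)$. The implicit function theorem gives $\zeta$ and $F$ near $y^*$. Differentiating twice gives
\[\nabla^2F=E^\top\Big(\nabla^2f-\frac{\partial_zf}{\partial_zg}\nabla^2g\Big)E,\qquad E=\begin{pmatrix}I\\ \nabla\zeta^\top\end{pmatrix}.\]
The columns of $E$ span the tangent space, so $\nabla^2F(y^*)$ is negative definite. Choose a rational $H$ near $-\nabla^2F(y^*)^{-1}$. Then take $\beta$ small, $\alpha$ much smaller, and a rational origin close enough to $x^*$. All inequalities of Condition \ref{cond} now hold strictly. In addition, $\partial_zf>0$ on $Q$ and $\nabla^2F\prec0$ on $\{|y|\le2\alpha\}$.

Let $(f_n,g_n)$ satisfy Assumption \ref{as:smooth} and converge uniformly to $(f,g)$. By Arzel\`a--Ascoli the convergence is in $C^2$. So (i), (ii) and the two additional properties persist for large $n$.

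The point $(y^*,\zeta_n(y^*))$ is feasible for $g_n$ and tends to $x^*$. Hence every limit point of optimizers of $(f_n,g_n)$ is feasible for $g$ with value at least $f(x^*)$, and so equals $x^*$. For large $n$, all optimizers thus lie in the interior of $Q$ with $|y|<\alpha$. They lie on the graph because $\partial_zf_n>0$, and there is only one because $F_n$ is strictly concave. So the chart is valid, the pair is regular, and its multiplier tends to $\lambda$.

Consequently there is $\delta>0$ such that every pair within $2\delta$ of $(f,g)$ is regular, has multiplier at least $\lambda/2$, and has this chart as a valid chart. Let $\mathcal U$ be the $\delta$-neighborhood. Choose $i^*$ at least the index of the chart, with $(2+2M)2^{-i^*}\le\delta$.

By a union bound, with probability at least $1-p$ every average at every level $i$ has error at most $2^{-i-1}$. Then $\mathcal C_i$ contains the true pair, and each of its members is within $(2+2M)2^{-i}$ of that pair. So any returned chart is valid, and one is returned by level $i^*$. These levels take at most $C\log(2/p)$ rounds.

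\subsection{Proving Theorems \ref{thm:budget} and \ref{thm:finite}}
On $\mathcal E$, CBT starts with fresh noise and with one of the first $i^*$ charts. So Theorem \ref{thm:main} applies conditionally, with a single constant for all of $\mathcal U$. Both $\bR$ and $\cV$ are nondecreasing in time, so we may bound the part after localization by $T$ full rounds of CBT.

For Theorem \ref{thm:budget}, let $\ell=\log(\sqrt T/v)$. The event $\mathcal E^c$ contributes at most $2M$ to either expectation, and localization contributes at most $C\log T$. The regret bound follows from $2\ell_J\le\log(T/v^2)$. The violation bound follows from
\[\sum_{j\le J}2^{j/2}e^{-\ell_j}\le\sum_{j\ge1}2^{j/2}e^{-j}+C\sqrt Te^{-\ell}\le C(1+v).\]

For Theorem \ref{thm:finite}, the function $\psi(j)=1+\log j+3\log(1+\log j)$ is increasing, with $\psi(1)=1$ and $j\psi'(j)\le\psi(j)$ for $j\ge2$. So $(\ell_j)$ is a risk schedule. Also $\ell_J=(1+o(1))\log\log T$, which gives the regret bound. Finally, $\ell_je^{-\ell_j}\le C/(j(1+\log j)^2)$ is summable. By Borel--Cantelli, almost surely on $\mathcal E$ only finitely many stages contain a violation.

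\subsection{Proof of Remark \ref{rem:soft}}
Take $\ell$ large, and consider a tracking block in a large stage $j\ge\ell$. The event $\mathcal G\cap\{Y\le0,\ \xi\le\hat\sigma\}$ has probability at least $1-e^{-1/2}-Ce^{-\ell}\ge1/4$. On it, \eqref{eq:over} and \eqref{eq:clip} give $z\le\zeta(y_j)-\kappa/\sqrt{t_j}$. On $\mathcal E$, all but $o(T)$ rounds belong to such blocks. Hence
\[\E\sum_{t\le T}g(x_t)\le C(e^{-\ell}\sqrt T+\log T)-\kappa\sqrt T\]
for large $T$, with $C,\kappa$ independent of $\ell$. The right side is negative when $\ell$ and then $T$ are large.

\section{Proof of Theorem \ref{thm:budget-lb}}\label{app:budget-lb}
\subsection{Proof of Lemma \ref{lem:gap}}
Use the chart built in the proof of Lemma \ref{lem:loc}. An infeasible $(y,z)\in Q$ satisfies
\[f(y,z)\le F(y)+M(z-\zeta(y))\le f(x^*)+(2M/a)\,g(y,z).\]
The compact set $\{x\in\cX\setminus\operatorname{int}Q:f(x)\ge f(x^*)\}$ contains no feasible point, so $g\ge\delta$ on it for some $\delta>0$. Any $K>\max(2M/a,2M/\delta)$ therefore makes $\Delta$ positive except at $x^*$. By compactness, $\Delta(x)\to0$ forces $x\to x^*$.

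The last inequality of the lemma is trivial if $g(x)\ge0$. If $g(y,z)<0$, Cauchy's mean value theorem gives
\[\Delta(y,z)\ge f(y,\zeta(y))-f(y,z)=-\frac{\partial_zf}{\partial_zg}(y,z')\,g(y,z)\]
for some $z'\in(z,\zeta(y))$. The ratio tends to $\lambda$ as $(y,z)\to x^*$.

\subsection{Proving Theorem \ref{thm:budget-lb}}
Let $\ell=\log(\sqrt T/v)$, so that $\ell\to\infty$ and $\ell\le\log T$. Fix $\epsilon\in(0,1)$ and an integer $m$. For $k=1,\dots,m$, put
\[T_k=\lfloor kT/m\rfloor,\qquad B_k=(T_{k-1},T_k],\qquad\theta_k=(1-\epsilon)\sigma\sqrt{2\ell/T_k},\]
with $T_0=0$. Note that $\theta_k\to0$.

Call a round $t\in B_k$ \emph{cheap} if $\Delta(x_t)\le(1-\epsilon)^3\lambda\theta_k$. By Lemma \ref{lem:gap}, for large $T$ a cheap round has $\phi(x_t)\ge1-\epsilon$ and $g(x_t)\ge-(1-\epsilon)^2\theta_k$. Hence $g_{\theta_k}(x_t)\ge\epsilon(1-\epsilon)\theta_k$. Let $E_k$ be the event that $B_k$ contains at least $\epsilon|B_k|$ cheap rounds. Markov's inequality gives
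\[\Pb_{\theta_k}(E_k)\le\frac v{\epsilon^2(1-\epsilon)|B_k|\theta_k}=O(e^{-\ell}).\]

Under $\Pb_0$, the log-likelihood ratio of $\Pb_0$ to $\Pb_{\theta_k}$ over the first $T_k$ rounds is
\[\Lambda=\frac{\theta_k^2}{2\sigma^2}\sum_{t\le T_k}\phi(x_t)^2-\frac{\theta_k}{\sigma^2}\sum_{t\le T_k}\phi(x_t)\varepsilon_t.\]
The first term is at most $(1-\epsilon)^2\ell$. The second is a martingale with variance at most $2\ell$. By Chebyshev's inequality, $\Pb_0(\Lambda>(1-\epsilon)\ell)\to0$. Therefore
\[\Pb_0(E_k)\le e^{(1-\epsilon)\ell}\,\Pb_{\theta_k}(E_k)+o(1)\to0.\]

Since $\Delta\ge0$ and $\cR(T)=\sum_t\Delta(x_t)-K\cV(T)$,
\begin{align*}
\E_0\cR(T)&\ge(1-o(1))(1-\epsilon)^4\lambda\sum_{k=1}^m|B_k|\theta_k-Kv\\
&=(1-o(1))(1-\epsilon)^5\lambda\sigma\sqrt{2T\ell}\,\sum_{k=1}^m\frac1{\sqrt{mk}}.
\end{align*}
The last sum tends to $2$ as $m\to\infty$. Letting $\epsilon\to0$ finishes the proof.

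\section{Proof of Theorem \ref{thm:finite-lb}}\label{app:finite-lb}
We use L\'evy's conditional Borel--Cantelli lemma \cite[Section 12.15]{Williams}. It states that if $(\mathcal H_n)$ is a filtration and $E_n\in\mathcal H_{n+1}$, then almost surely $E_n$ occurs infinitely often exactly when $\sum_n\Pb(E_n\mid\mathcal H_n)=\infty$.

Draw $\theta\sim\mathcal N(0,1)$ and run the policy on $(f,g_\theta)$. Let $\Pb$ be the joint law. Let $\mathcal F_t$ be generated by the policy's random seed and the first $t$ rounds. The posterior of $\theta$ is $\mathcal N(\mu_t,1/I_t)$, where
\begin{equation}\label{eq:post}
I_t=1+\sigma^{-2}\sum_{s\le t}\phi(x_s)^2,\qquad I_t(\mu_t-\theta)=\sigma^{-2}\sum_{s\le t}\phi(x_s)\varepsilon_s-\theta.
\end{equation}
Since $\phi$ is positive and continuous, $\kappa t\le I_t\le Ct$ for $t\ge1$. The variable $u_t=-g(x_t)/\phi(x_t)$ is $\mathcal F_{t-1}$-measurable, and $g_\theta(x_t)=\phi(x_t)(\theta-u_t)$.

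Fix a rational $\epsilon\in(0,1/8)$. Let $B_k=(2^{k-1},2^k]$ and $b_k=\sqrt{2\log k}$. Call $k$ \emph{bold} if some $t\in B_k$ has
\[u_t\le\mu_{t-1}+(1-2\epsilon)b_k/\sqrt{I_{t-1}}.\]
Let $\tau_k$ be the first such $t$, or $2^k$ if there is none. Then $\tau_k-1$ is a stopping time, and boldness is $\mathcal F_{\tau_k-1}$-measurable.

\medskip\noindent{\bf Bold indices are rare on $\Fin$:} Put $\delta_k=\epsilon b_k/(2\sqrt{C2^k})$. For large bold $k$, the Gaussian posterior gives
\[\Pb(\theta>u_{\tau_k}+2\delta_k\mid\mathcal F_{\tau_k-1})\ge\Pb\big(\mathcal N(0,1)>(1-\epsilon)b_k\big)\ge2/k.\]
Choose a positive integer $L$ so large that $\delta_k\sqrt{I_{2^{k+L}}}\ge2b_k$ for all $k$. Then
\begin{equation}\label{eq:later}
\Pb\big(|\mu_{2^{k+L}}-\theta|>\delta_k\mid\mathcal F_{2^{k+L}}\big)\le2k^{-4}.
\end{equation}
Let $E_k=\{k\text{ is bold and }\mu_{2^{k+L}}>u_{\tau_k}+\delta_k\}$. For large $k$, the two displays give
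\[\Pb(E_k\mid\mathcal F_{\tau_k-1})\ge\mathbf 1\{k\text{ bold}\}/k.\]
Moreover $E_k\in\mathcal F_{2^{k+L}}\subset\mathcal F_{\tau_{k+L+1}-1}$. So L\'evy's lemma applies along each residue class modulo $L+1$.

If $\sum_{k\text{ bold}}1/k=\infty$, then $E_k$ occurs infinitely often. By \eqref{eq:later} and Borel--Cantelli, this means $\theta>u_{\tau_k}$ infinitely often, so $\Fin$ fails. Thus $\sum_{k\text{ bold}}1/k<\infty$ almost surely on $\Fin$. By Kronecker's lemma, the bold indices then have density zero.

By Fubini's theorem, for almost every $\theta$ this holds $\Pb_\theta$-almost surely for all rational $\epsilon$. Fix such a $\theta$ with $(f,g_\theta)$ regular.

\medskip\noindent{\bf Most windows have large slack:} Call $k$ \emph{noisy} if $\sqrt{I_{t-1}}\,|\mu_{t-1}-\theta|>\epsilon b_k$ for some $t\in B_k$. By \eqref{eq:post} and Doob's maximal inequality, $\Pb_\theta(k\text{ noisy})=O(b_k^{-2})\to0$.

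Fix an integer $m$. Let $\Omega_k$ be the event that none of $k-m+1,\dots,k$ is bold or noisy. By dominated convergence, the Ces\`aro means of $\Pb_\theta(\Fin\setminus\Omega_k)$ tend to zero. On $\Omega_k$, with $T=2^k$,
\begin{equation}\label{eq:slack}
-g_\theta(x_t)\ge(1-3\epsilon)\,\phi(x_t)\,b_{k-m+1}/\sqrt{I_{t-1}}\qquad\text{for }2^{-m}T<t\le T.
\end{equation}

\medskip\noindent{\bf From slack to regret:} Let $\phi^*$ be the value of $\phi$ at the optimum of $(f,g_\theta)$. Apply Lemma \ref{lem:gap} to this instance, with a neighborhood on which $|\phi/\phi^*-1|\le\epsilon$. We claim that on $\Omega_k$, for all $k$ beyond a deterministic threshold,
\begin{equation}\label{eq:final}
\cR(T)+K\cV(T)=\sum_{t\le T}\Delta(x_t)\ge(1-8\epsilon)\lambda_\theta\sigma b_k\sum_{2^{-m}T<t\le T}t^{-1/2}.
\end{equation}
This is clear if the left side exceeds $T^{2/3}$. Otherwise at most $T^{2/3}/\Delta_0$ rounds have $\Delta(x_t)>\Delta_0$. Consequently
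\begin{equation}\label{eq:info}
I_{t-1}\le(1+2\epsilon)^2(\phi^*)^2\,t/\sigma^2\qquad\text{for }2^{-m}T<t\le T.
\end{equation}
Take a round in this range. If $\Delta(x_t)\le\Delta_0$, then Lemma \ref{lem:gap}, \eqref{eq:slack} and \eqref{eq:info} give $\Delta(x_t)\ge(1-8\epsilon)\lambda_\theta\sigma b_k/\sqrt t$. If $\Delta(x_t)>\Delta_0$, the same bound holds because its right side tends to zero. This proves \eqref{eq:final}.

The right side of \eqref{eq:final} is asymptotic to
\[2(1-8\epsilon)(1-2^{-m/2})\,\lambda_\theta\sigma\sqrt{2T\log\log T}.\]
On $\Fin$ the violation stays bounded, so $\Pb_\theta(\Fin\text{ and }K\cV(T)>\sqrt T)\to0$. Choosing $\epsilon$ and $m$ with $2(1-8\epsilon)(1-2^{-m/2})>\omega$ proves the theorem.

\section{Proof of Theorem \ref{thm:delay}}\label{app:delay}
{\bf Upper bounds:} Which observations a block retains depends only on its own delays. So the algorithm sees data with the same law as without delays. In particular, the bounds on $\Pb(\mathcal E)$ and on the violation probability of each stage are unchanged. Within CBT the nominal block lengths are deterministic, so the real block lengths are independent of the points played.

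Let $\rho_m^g=\Pb(d_t^g\le m)$. A block collects $n$ costs at most $m$ rounds after it has generated $n$ costs with delay at most $m$. This takes expected time at most $m+n/\rho_m^g$, and the analogous bound holds for rewards. Since $\rho_m^g\uparrow\rho$, the expected real length is
\begin{itemize}
\item at most $Cn$ for every block;
\item at most $(1+o(1))n/\rho$ for a tracking block, as $n\to\infty$.
\end{itemize}
Every block is thus almost surely finite, so $\Pb(\Fin\mid\mathcal E)=1$ in the setting of Theorem \ref{thm:finite}. The expected cost of localization grows by at most a constant factor.

Except with probability $e^{-2T^{1/3}}$, at most $\rho T+T^{2/3}$ of the first $T$ costs of CBT ever arrive. This number bounds the total nominal length of the completed blocks. The block in progress has nominal length at most $\max(t_j/\ell_j,4n_j)$ for some $j\le J$. This is $o(T)$, because $t_j/\ell_j$ is nondecreasing and $\ell_J\to\infty$. So all started blocks lie within the first $T'=(\rho+o(1))T$ nominal rounds.

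Now sum over these blocks the expected real length times the expected cost per round. The violation bound of Theorem \ref{thm:main} and the probe cost \eqref{eq:probecost} grow by constant factors. Tracking in stages $j\le J/2$ costs $O(T^{1/4}\sqrt{\ell_J})$. Later tracking blocks have lengths tending to infinity, so by \eqref{eq:round} they cost at most
\[\frac{1+o(1)}\rho\cdot2\lambda\sigma\sqrt{2T'\ell_J}=(2+o(1))\,\lambda\sigma\sqrt{2T\ell_J/\rho}.\]
This proves (a) and the delayed form of Theorem \ref{thm:finite}.

\medskip\noindent{\bf Lower bounds:} Let $\chi_t=\mathbf 1\{d_t^g<\infty\}$. Tell the learner all delays in advance, and reveal at once every reward and every cost with $\chi_t=1$. Such a learner can simulate the original one. The sums in $\Lambda$ and in \eqref{eq:post} now carry the factors $\chi_t$, and $t^{-1}\sum_{s\le t}\chi_s\to\rho$ almost surely.

In Appendix \ref{app:budget-lb}, multiply $\theta_k$ by $\rho^{-1/2}$. The first term of $\Lambda$ is then at most $(1+o_{\Pb}(1))(1-\epsilon)^2\ell$, and the second still has variance at most $2\ell$. The rest of that proof is unchanged.

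In Appendix \ref{app:finite-lb}, condition on a delay sequence with the limit above. Then $\kappa t\le I_t\le Ct$ still holds, with $\kappa$ depending on the sequence, and the right side of \eqref{eq:info} gains a factor $\rho$. This gives the Ces\`aro limit with $\sigma/\sqrt\rho$, conditionally on the delays. Fubini's theorem and dominated convergence remove the conditioning.

\end{document}
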